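# How Many 1-Trees Does the Held-Karp Bound Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many minimum 1-tree computations are needed to approximate the Held-Karp bound for the symmetric traveling salesman problem with triangle inequality, when the costs can be seen only through these 1-trees. Known methods use a number that is at least linear in the number of nodes $N$. We give a polynomial-time randomized algorithm that uses $O(\epsilon^{-8}\log^{15}N)$ of them. With high probability, it finds node prices whose Lagrangean bound is at least $1-\epsilon$ times the Held-Karp bound. The algorithm reads the costs of the individual edges in each 1-tree.

We also give lower bounds that hold for every fixed approximation factor below 2. A deterministic algorithm needs $\Omega(N)$ 1-trees. A randomized algorithm needs $\Omega(N/\log N)$ if it must find prices from the degrees and total costs of the 1-trees alone, as subgradient methods do, or if it must output a fractional tour.

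## 1 Introduction

We consider the following problem. Let $V=\{1,\dots,N\}$, $N\ge3$, carry symmetric nonnegative costs $c_{uv}$ that obey the triangle inequality. A *1-tree* is a spanning tree on $V\setminus\{1\}$ together with two edges at node 1. For node prices $p\in\mathbf R^N$, let

$$w(p)=\min_\tau\Big(c(\tau)+\sum_v(\deg_\tau(v)-2)p_v\Big),\tag{1}$$

where $\tau$ ranges over all 1-trees. Each value $w(p)$ is a lower bound on the length of a shortest tour, and the *Held-Karp bound* is $HK=\max_p w(p)$ [13]. We assume that the costs are accessible only through the subroutine on which Lagrangean methods for this problem are built:

> 1-TREE: Given $p$, return a 1-tree that attains the minimum in (1), with the costs of its edges. Ties may be broken arbitrarily.

One call with $p=0$ determines $HK$ within a factor of 2. We ask how many calls are needed to do better.

The question arises from the work of Plotkin, Shmoys & Tardos [17]. They pack 1-trees subject to degree constraints, and observe that their algorithm then calls the same subroutine as the ascent method of Held & Karp [14]. This application is a weak case for their framework. The width can be of order $N$, and the degrees must be satisfied to within about $\epsilon/N$, so their bound for fixed $\epsilon$ is $O(N^3\log N)$ iterations. A cutting-plane method [21] needs $O(N\log(N/\epsilon))$ calls. One can also read the entire cost matrix with $N$ calls. We know of no earlier sublinear bound for any fixed factor below 2.

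We show that polylogarithmically many calls suffice to come within a factor of $1-\epsilon$. Figure 1 summarizes this result and three lower bounds. Each lower bound is tight up to polylogarithmic factors, by one of the two methods just mentioned. In particular, no rule for adjusting the prices from subgradients and values of $w$ can find good prices with substantially fewer than $N$ calls, even if it is randomized.

| Algorithm | Sees | Outputs | Factor | Calls |
|---|---|---|---|---|
| Randomized | edges and their costs | prices $p$ and $w(p)$ | $1-\epsilon$ | $O(\epsilon^{-8}\log^{15}N)$ |
| Deterministic | edges and their costs | an estimate of $HK$ | $2-\theta$ | $\Omega(N)$ |
| Randomized | degrees and total cost | prices | $2-\theta$ | $\Omega(N/\log N)$ |
| Randomized | edges and their costs | a fractional tour | $2-\theta$ | $\Omega(N/\log N)$ |

*Figure 1: The number of calls to 1-TREE. In the lower bounds, $\theta>0$ is fixed.*

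Later work on the Held-Karp bound has assumed direct access to the costs. Chekuri & Quanrud [8] approximate it in nearly linear time by packing cuts. Koh, Weinstein & Yingchareonthawornchai [16] do so in polylogarithmic depth for fixed $\epsilon$, and remark that no convergence guarantee is known for the original 1-tree iteration. Alipour [1] gives a semi-streaming algorithm. Azarmehr & Behnezhad [4] estimate the tour length within a factor below 2 from a subquadratic number of distance queries. Klein & Young [15] prove lower bounds for Lagrangean methods on general packing problems, when the output is a combination of points returned by the subroutine.

In our model one cannot first find a sparse graph that contains a good solution, by the last line of Figure 1. The algorithm therefore has to work with a primal solution that it never sees. It packs cuts subject to one constraint for each pair of nodes, and keeps an exponential weight on each constraint, as in [17]. A coarse clustering reduces the width to $O(\log N)$. A few pairs have large weights, and we find these by sampling. Every other pair is charged as if it were routed through the hub of its cluster. Its weight then factors into a term for each endpoint and a function of its length, so the total weight at each node can be estimated. The central step, Lemma 3.3, shows that these detours cost almost nothing, because an optimal packing of cuts is laminar.

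Several ingredients come from earlier work. The estimates use the sampling method of Cohen [9]. The clusters form a sparse cover in the sense of Awerbuch & Peleg [3], built from random sets like those of Bourgain [6]. The potential argument follows [17], with the treatment of a one-sided width in [2]. Sherman [19] uses a coarse description of a metric to precondition a transportation problem. Closest in spirit is the work of Beretta, Cohen-Addad, Jayaram & Waingarten [5], who approximate the earth mover's distance with implicit multiplicative weights and a closest-pair subroutine. That problem has no subtour constraints. Our discarding of large sets in Lemma 3.3 resembles the discarding of large components in the spanning tree estimator of Chazelle, Rubinfeld & Trevisan [7].

An event holds *with high probability* if it fails with probability at most $N^{-a}$, where the constant $a$ can be made as large as desired by changing other constants. We have not optimized the exponents, and the algorithm is not meant to be practical. We describe it with exact arithmetic. Its weights are needed only up to an inverse-polynomial relative error, so for rational costs they can be rounded to polynomially many bits.

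## 2 The Packing Formulation

Let $\Delta=w(0)$. Then $\Delta\le HK\le2\Delta$, and every cost is at most $\Delta$. We assume that $\Delta>0$.

**Packing Cuts.** A *packing* is a vector $y\ge0$ indexed by the nonempty sets $S\subseteq V\setminus\{1\}$. Write $|y|=\sum_Sy_S$. A set *separates* $u$ and $v$ if it contains exactly one of them. Let $d_y(u,v)$ be the sum of $y_S$ over the sets that separate $u$ and $v$. The function $d_y$ obeys the triangle inequality.

The bound $HK$ is the value of the subtour elimination linear program [13]. Under the triangle inequality, that value is unchanged if the degree constraints are dropped [11]. By duality,

$$HK=\max\big(2|y| : d_y(u,v)\le c_{uv}\text{ for all }u,v\big).\tag{2}$$

Some optimal packing has *laminar* support, that is, any two of its sets are nested or disjoint. To see this, take an optimal packing that minimizes $\sum_S y_S|S|(N-|S|)$. If two of its sets were neither nested nor disjoint, then moving weight to their intersection and union would preserve optimality and decrease this sum.

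A nearly feasible packing yields good prices.

**Lemma 2.1** Let $\mu,\beta\ge0$, and suppose that $d_y(u,v)\le(1+\mu)c_{uv}+\beta$ for all $u,v$. Then the prices $p_v=-d_y(1,v)/(1+\mu)$ satisfy $w(p)\ge(2|y|-N\beta)/(1+\mu)$.

*Proof:* Let $\tau$ be a 1-tree, and let $e(S)$ count its edges with both ends in $S$. Since $1\notin S$, we have $e(S)\le|S|-1$. The number of edges leaving $S$ is $\sum_{v\in S}\deg_\tau(v)-2e(S)$. Hence

$$\sum_{uv\in\tau}d_y(u,v)-\sum_v(\deg_\tau(v)-2)\,d_y(1,v)=\sum_Sy_S\big(2|S|-2e(S)\big)\ge2|y|.$$

The first sum is at most $(1+\mu)c(\tau)+N\beta$. Dividing by $1+\mu$ gives the claim. ∎

**A Simpler Subroutine.** Apart from one minimum 1-tree, the algorithm needs only the following.

> NEAREST: Given a nonempty set $U\subseteq V$, return for each $u\in V$ a nearest node of $U$ and its distance from $u$.

A 1-tree shows only two edges at node 1, so we modify the costs at that node slightly.

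**Lemma 2.2** Let $0<\epsilon\le1$. With $O(\epsilon^{-1})$ calls to 1-TREE, we can define costs $c'$ that obey the triangle inequality and whose function $w'$ satisfies $w\le w'\le w+\epsilon\Delta/2$. A minimum 1-tree for $c'$ is then known, and a call to NEAREST for $c'$ can be simulated by at most one call to 1-TREE for $c$.

*Proof:* A call with $p=0$ gives $\Delta$ and a minimum spanning tree on $V\setminus\{1\}$. Given a nonempty $U\subseteq V\setminus\{1\}$, put price 0 on $U$ and price $2\Delta$ elsewhere. Consider the reduced costs $c_{uv}+p_u+p_v$ on $V\setminus\{1\}$. An edge has reduced cost at most $\Delta$ if both ends are in $U$, between $2\Delta$ and $3\Delta$ if one end is, and at least $4\Delta$ otherwise. Thus, in every minimum spanning tree, each node outside $U$ is a leaf attached to a nearest node of $U$. If $U=\{z\}$, the 1-tree also contains the edge $1z$, and so it reveals all costs at $z$.

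By walking around the spanning tree, choose a set $Z\subseteq V\setminus\{1\}$ of $O(\epsilon^{-1})$ nodes such that each node other than 1 is within $\epsilon\Delta/8$ of $Z$. Read all costs at the nodes of $Z$. For $u\neq1$, set

$$c'_{1u}=\min_{z\in Z}(c_{1z}+c_{zu}),$$

and leave the other costs unchanged. Then $c_{1u}\le c'_{1u}\le c_{1u}+\epsilon\Delta/4$ and $c'_{1u}\le c'_{1v}+c_{uv}$. These inequalities imply the triangle inequality for $c'$ and the bounds on $w'$.

All costs $c'_{1u}$ are known, which gives a minimum 1-tree for $c'$. To answer NEAREST, apply the prices above to $U\setminus\{1\}$, if it is nonempty, and use the known costs at node 1. ∎

## 3 Bounding the Width

In this section and the next, we assume that a minimum 1-tree is known and that NEAREST is available. If $\epsilon<1/N$, we read all costs with $N$ calls and solve (2) exactly. We may therefore assume that $1/N\le\epsilon\le1$. Set

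$$\delta=\epsilon/50,\qquad \alpha=4\log_2N+1.$$

**Scales.** Walk around a spanning tree contained in the known 1-tree, and let $\pi(u)\in[0,2\Delta]$ be the distance traveled when $u$ is first reached. Then $c_{uv}\le|\pi(u)-\pi(v)|$.

The *scales* are the numbers $\ell=2\Delta,\Delta,\Delta/2,\dots$, ending with the first that is at most $\Delta/N$. For each scale, divide $[0,2\Delta]$ into intervals of length $\delta\ell$. From each interval that contains some $\pi(u)$, choose one such node $u$. Let $V_\ell$ be the set of chosen nodes. Then

$$|V_\ell|\le 3\Delta/(\delta\ell).\tag{3}$$

**Layers.** A *layer* consists of a scale $\ell$, a set $W\subseteq V_\ell$, and a *hub* $h(u)\in V_\ell$ for each $u\in W$, such that:

($\mathcal L1$) $c_{u,h(u)}\le\alpha\ell$ for each $u\in W$;

($\mathcal L2$) $h(u)=h(v)$ whenever $u,v\in W$ and $c_{uv}\le\ell$.

The nodes of $W$ with a given hub form a *cluster*. A *link* of the layer is a pair of distinct nodes of $W$ at distance at most $\ell$. The same pair in two layers counts as two links. The algorithm will know the layers, but in general it will not know their links.

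**Lemma 3.1** With $O(\log^4N)$ calls to NEAREST, we can construct $\lambda=O(\log^3N)$ layers with the following property, with high probability. For each scale $\ell$, every pair of distinct nodes of $V_\ell$ at distance at most $\ell$ is a link of some layer of scale $\ell$.

*Proof:* For each scale $\ell$ and each $i=1,\dots,\lceil\log_24N\rceil$, repeat the following $O(\log N)$ times. Form $U$ by including each node of $V_\ell$ independently with probability $2^{-i}$, and skip the repetition if $U$ is empty. For $u\in V_\ell$, let $h(u)$ be a nearest node of $U$, at distance $r_1(u)$. Let $r_2(u)$ be the distance from $u$ to $U\setminus\{h(u)\}$, which is infinite if that set is empty. Every other node of $U$ differs from $h(u)$ in some bit of its index. We can therefore find all $r_2(u)$ with $O(\log N)$ calls, one for each subset of $U$ obtained by fixing one bit. Set

$$W=\{u\in V_\ell: r_1(u)\le\alpha\ell,\ \ r_2(u)>r_1(u)+2\ell\}.$$

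Clearly $\mathcal L1$ holds. Suppose that $u,v\in W$, $c_{uv}\le\ell$, and $h(u)\ne h(v)$. Then $r_1(v)\ge r_2(u)-\ell>r_1(u)+\ell\ge r_1(v)$, a contradiction. This proves $\mathcal L2$.

Now fix $u\in V_\ell$, and let $n(r)$ count the nodes of $V_\ell$ within distance $r$ of $u$. Since $1\le n(r)\le N$, there is an integer $j\in[0,\log_2N]$ such that $r=4j\ell$ satisfies $n(r+4\ell)\le2n(r)$. Put $n=n(r+4\ell)$, and choose $i$ so that $q=2^{-i}$ lies in $(1/(4n),1/(2n)]$. Consider the event that exactly one node of $U$ lies within $r+4\ell$ of $u$, and that it lies within $r$. Its probability is at least $(n/2)q(1-q)^{n-1}\ge1/16$.

On this event, every $v\in V_\ell$ within $\ell$ of $u$ has $r_1(v)\le r+\ell\le\alpha\ell$ and $r_2(v)>r+3\ell$. All such nodes, including $u$, then belong to $W$. With high probability, the event occurs in some repetition for every $u$ and $\ell$. ∎

Let $P$ be the polytope of packings $y$ such that

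$$d_y(u,v)\le|\pi(u)-\pi(v)|\quad\text{for all }u,v,$$

$$d_y(u,h(u))\le\alpha\ell\quad\text{for each layer and each }u\in W.$$

The algorithm knows all of these constraints, and every feasible solution of (2) satisfies them. For $y\in P$, a link $uv$ of scale $\ell$ has $d_y(u,v)\le2\alpha\ell$. This is the bound on the width that we shall use. Within $P$, it is enough to enforce the constraints of (2) on the links.

**Lemma 3.2** Suppose that the layers have the property in Lemma 3.1. Let $y\in P$ satisfy $d_y(u,v)\le c_{uv}+5\delta\ell$ for every link $uv$, where $\ell$ is its scale. Then $d_y(u,v)\le(1+36\delta)c_{uv}+9\delta\Delta/N$ for all $u,v$.

*Proof:* Let $\ell$ be the smallest scale that is at least $2c_{uv}$, so that $\ell\le4c_{uv}+\Delta/N$. Let $u',v'\in V_\ell$ be the nodes chosen from the intervals of $u$ and $v$. The distances from $u$ to $u'$ and from $v$ to $v'$ are at most $\delta\ell$, both in $c$ and in $d_y$. Hence $c_{u'v'}\le c_{uv}+2\delta\ell\le\ell$, and either $u'=v'$ or $u'v'$ is a link of scale $\ell$. In both cases,

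$$d_y(u,v)\le2\delta\ell+c_{u'v'}+5\delta\ell\le c_{uv}+9\delta\ell.\qquad∎$$

**Routing Through Hubs.** We shall often replace $d_y(u,v)$ by the upper bound $d_y(u,h(u))+d_y(v,h(v))$. For a single link, this can be a large overestimate. The next lemma gives one nearly optimal packing for which the excess is small on average, for every weighting of the links that is sufficiently spread out. Set

$$\kappa=\lceil3\alpha\lambda/\delta^2\rceil,\qquad k=\lceil8\alpha\kappa/\delta\rceil.$$

**Lemma 3.3** There is a feasible solution $\hat y$ of (2), with $2|\hat y|\ge HK-2\delta\Delta$, that has the following property. Let $H$ be a set of links of one layer. Let $x_{uv}\ge0$, $uv\in H$, and $D(u)\ge0$, $u\in W$, satisfy

$$x_{uv}\le2\big(D(u)+D(v)\big)/k\quad\text{for each }uv\in H.\tag{4}$$

Then

$$\sum_{uv\in H}x_{uv}\big(d_{\hat y}(u,h(u))+d_{\hat y}(v,h(v))-c_{uv}\big)\le\frac{\delta\ell}2\sum_{u\in W}D(u).$$

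*Proof:* Let $y^*$ be an optimal solution of (2) with laminar support. For a cluster $Q$ with hub $h$, let $F_Q(S)$ be the set of nodes of $Q$ that $S$ separates from $h$. As $S$ ranges over the support of $y^*$, the sets $F_Q(S)$ form a laminar family. This is clear for two sets that both contain $h$ or both avoid it. If $h\in S$ and $h\notin S'$, then either $S'\subseteq S$, and $F_Q(S')$ is disjoint from $F_Q(S)$, or $S'\cap S=\emptyset$, and $F_Q(S')\subseteq F_Q(S)$.

Call a set $S$ in the support *large for $Q$* if $|F_Q(S)|>\kappa$. Among the sets $F_Q(S)$ with $S$ large, the minimal ones are disjoint, so there are at most $|Q|/\kappa$ of them. Choose one node in each. Every large $S$ separates a chosen node from $h$. By $\mathcal L1$, the sets that separate any one node of $Q$ from $h$ have total weight at most $\alpha\ell$. Thus the sets that are large for $Q$ have total weight at most $|Q|\alpha\ell/\kappa$.

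Obtain $\hat y$ from $y^*$ by deleting every set that is large for some cluster. The clusters of a layer are disjoint, so by (3) the deleted weight is at most $3\alpha\lambda\Delta/(\delta\kappa)\le\delta\Delta$. This proves the bound on $|\hat y|$.

For $u,v\in Q$, considering each set separately gives the identity

$$d_{\hat y}(u,h)+d_{\hat y}(v,h)=d_{\hat y}(u,v)+2\sum_{S:\ u,v\in F_Q(S)}\hat y_S.$$

Each set $F_Q(S)$ with $\hat y_S>0$ has at most $\kappa$ nodes. By (4), the links of $H$ inside it have total weight at most $(2\kappa/k)\sum_{u\in F_Q(S)}D(u)$. Every link lies within one cluster, and $d_{\hat y}(u,v)\le c_{uv}$. The sum in the statement is therefore at most

$$\frac{4\kappa}k\sum_Q\sum_S\hat y_S\sum_{u\in F_Q(S)}D(u)=\frac{4\kappa}k\sum_{u\in W}D(u)\,d_{\hat y}(u,h(u))\le\frac{4\kappa\alpha\ell}k\sum_{u\in W}D(u).$$

The choice of $k$ completes the proof. ∎

## 4 The Packing Algorithm

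**Estimating Weights.** We first show how to estimate sums over pairs that we have not seen. Suppose that we are given a set $W\subseteq V$ and numbers $\phi_v\in[1,\Gamma]$, $v\in W$. For each $u\in W$, we are also given a set $X(u)$ of at most $K$ excluded nodes, $K\ge1$, whose distances from $u$ are known. A *kernel* is a nonnegative, nonincreasing, left-continuous function $f$ on $[0,\infty)$ that vanishes for large arguments. Define

$$\sigma(u,f)=\sum_{v\in W\setminus X(u)}\phi_vf(c_{uv}).$$

**Lemma 4.1** Let $0<\gamma\le1/4$. With $O((K\log N+\gamma^{-2}\log^2N)\log2\Gamma)$ nonadaptive calls to NEAREST we obtain, with high probability, for every $u\in W$ and every kernel $f$:

(a) an estimate of $\sigma(u,f)$ within a factor of $1\pm\gamma$;

(b) a list of nodes, with their distances from $u$, that contains every $v\in W\setminus X(u)$ with $\phi_vf(c_{uv})>2\sigma(u,f)/K$.

*Proof:* Divide $W$ into $O(\log2\Gamma)$ classes, within each of which the numbers $\phi_v$ differ by a factor of at most 2. We treat each class $U$ separately, and rescale so that $1\le\phi_v\le2$ on $U$. A *ball* of $u$ is a set $B=\{v\in U:c_{uv}\le r\}$. There are $O(N^2)$ balls in all. An empty sample below requires no call.

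Take $O(K\log N)$ samples of $U$, including each node independently with probability $1/(8K)$. Call NEAREST on each sample, and list the answers for each $u$. If $|B|\le8K$ and $v\in B$, then $v$ is the only sampled node of $B$ with probability at least $1/(8eK)$, and in that case it is returned for $u$. With high probability, therefore, every ball with at most $8K$ nodes is listed completely.

If $v\in U\setminus X(u)$ is not listed for $u$, then the ball of radius $c_{uv}$ has more than $K$ nodes outside $X(u)$. Each of them contributes at least $\phi_vf(c_{uv})/2$ to $\sigma(u,f)$. This proves (b).

Next we estimate $\phi(B)=\sum_{v\in B}\phi_v$. For each $i=0,\dots,\lceil\log_24N\rceil$, take $O(\gamma^{-2}\log N)$ samples, including each $v$ independently with probability $1-\exp(-\phi_v2^{-i})$. NEAREST tells us which balls a sample misses. By Hoeffding's inequality, with high probability the fraction $q_i$ of samples that miss $B$ is within $\gamma/20$ of $\bar q_i=\exp(-\phi(B)2^{-i})$, for all $i$ and $B$.

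Take the least $i$ with $q_i\ge1/e$, which exists since $\phi(B)\le2N$. Use the estimate $2^i\ln(1/q_i)$. It is exact if $B$ is empty. Otherwise $1/3\le\bar q_i\le2/3$, since $\bar q_0\le1/e$ and $\bar q_i^{\,2}=\bar q_{i-1}$ for $i>0$. The relative error is then at most $(3\gamma/20)/\ln(3/2)\le\gamma/2$.

If the estimate is at most $6K$, then $|B|\le8K$, and we compute $\phi(B\setminus X(u))$ exactly from the list. Otherwise $\phi(B)\ge4K\ge2\phi(B\cap X(u))$. Subtracting the known quantity $\phi(B\cap X(u))$ then gives $\phi(B\setminus X(u))$ within a factor of $1\pm\gamma$.

Finally, every kernel is a nonnegative mixture of the indicator functions of the intervals $[0,r]$. The same mixture of our estimates, summed over the classes, gives (a). It is a finite sum, since the estimates change only at distances that we have observed. ∎

**The Algorithm.** Let $m=\lambda N^2$, an upper bound on the number of links, and set

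$$\eta=\frac{\delta}{3\alpha},\qquad\gamma=\frac\delta{5\alpha},\qquad T=\Big\lceil\frac{\ln m}{\eta\delta}\Big\rceil,\qquad K=2kT+1.$$

Each link is either *hidden* or *exposed*. Initially all links are hidden, and an exposed link stays exposed. The algorithm knows the ends and the cost of each exposed link. The *excess* of a link $e=uv$ of scale $\ell$ is

$$g_e(y)=\begin{cases}\big(d_y(u,v)-c_{uv}\big)/\ell&\text{if $e$ is exposed,}\\ \big(d_y(u,h(u))+d_y(v,h(v))-c_{uv}\big)/\ell&\text{if $e$ is hidden.}\end{cases}$$

In both cases $g_e(y)\ge(d_y(u,v)-c_{uv})/\ell$, and $-1\le g_e(y)\le2\alpha$ for $y\in P$.

Each link has a weight $x_e$, initially 1. Let

$$\Phi=\sum_ex_e,\qquad G(y)=\sum_ex_e\big(g_e(y)-2\delta\big).$$

Procedure PACK-CUTS (see Figure 2) maximizes $|y|$ subject to an estimate of the single constraint $G(y)\le0$, and then updates the weights.

> PACK-CUTS
>
> **For** $t=1,\dots,T$:
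>
> 1. In each layer, let $D(u)$ be the total weight of the hidden links at $u$. Use Lemma 4.1 to obtain estimates $\tilde D(u)$ and lists.
> 2. Expose each hidden link $uv$ such that one end is on the list of the other and $x_{uv}>(\tilde D(u)+\tilde D(v))/k$.
> 3. Use Lemma 4.1 again to compute an estimate $\tilde G$ of the affine function $G$.
> 4. Find $y^t$ that maximizes $|y|$ subject to $y\in P$ and $\tilde G(y)\le0$.
> 5. For each link $e$, set $x_e\leftarrow x_e\exp(\eta g_e(y^t))$.
>
> **Return** $\bar y=\frac1T\sum_ty^t$.

*Figure 2: Procedure PACK-CUTS.*

The weights of the hidden links are kept implicitly. In iteration $t$, a hidden link of a given layer has weight $x_{uv}=\phi_u\phi_vf(c_{uv})$, where

$$\phi_u=\exp\Big(\frac\eta\ell\sum_{s<t}d_{y^s}(u,h(u))\Big),\qquad f(r)=\begin{cases}e^{-\eta(t-1)r/\ell}&\text{if }r\le\ell,\\0&\text{otherwise.}\end{cases}$$

The numbers $\phi_u$ are known and lie in $[1,\Gamma]$ with $\Gamma=e^{\eta\alpha T}$. Let $X(u)$ consist of $u$ and its neighbors along the exposed links of the layer. Then $D(u)=\phi_u\sigma(u,f)$, so Lemma 4.1 applies in Step 1. The weight of a listed link is known, since its cost is known. In the next three lemmas we assume that every application of Lemma 4.1 succeeds.

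**Lemma 4.2** Step 2 exposes at most $2k$ links at each node of each layer, so $|X(u)|\le K$ throughout. The links that remain hidden satisfy (4), with $D$ as defined in Step 1.

*Proof:* A link exposed at $u$ has weight more than $(1-\gamma)D(u)/k$, which gives the first claim. Consider a link $uv$ that remains hidden. If it is listed, then $x_{uv}\le(1+\gamma)(D(u)+D(v))/k$. If it is not, then Lemma 4.1(b) gives $x_{uv}\le2D(u)/K\le2D(u)/k$. ∎

**Lemma 4.3** Step 3 can be implemented so that $|\tilde G(y)-G(y)|\le\delta\Phi$ for all $y\in P$. The function $\tilde G$ is a constant plus a nonnegative combination of values $d_y(u,v)$.

*Proof:* The contribution of the exposed links is known exactly. The function $\hat f(r)=(1-r/\ell)f(r)$ is also a kernel. With the updated sets $X(u)$, the hidden links of a layer contribute

$$\sum_{u\in W}\phi_u\Big(\sigma(u,f)\frac{d_y(u,h(u))}\ell+\frac12\sigma(u,\hat f)-\frac{1+2\delta}2\sigma(u,f)\Big)$$

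to $G(y)$. Replace each $\sigma$ by its estimate. Summed over all layers, the three terms have absolute values at most $2\alpha\Phi$, $\Phi$, and $(1+2\delta)\Phi$. The error is therefore at most $5\alpha\gamma\Phi=\delta\Phi$. ∎

The linear program in Step 4 has polynomially many constraints. By Lemma 4.3, separation for its dual is a minimum cut problem with nonnegative capacities. Hence an optimal solution with polynomial support can be found in polynomial time [12]. This requires no calls to NEAREST.

**Lemma 4.4** In every iteration, the linear program in Step 4 is feasible, $2|y^t|\ge HK-2\delta\Delta$, and $\Phi$ increases by a factor of at most $1+4\eta\delta$.

*Proof:* The packing $\hat y$ of Lemma 3.3 lies in $P$, and $g_e(\hat y)\le0$ for each exposed link. By Lemma 4.2, we can apply Lemma 3.3 to the hidden links of each layer. The sum $\sum_uD(u)$ is at most twice the total weight of the layer's links. Hence $\sum_ex_eg_e(\hat y)\le\delta\Phi$, that is, $G(\hat y)\le-\delta\Phi$. By Lemma 4.3, $\hat y$ is feasible in Step 4, which proves the first two claims.

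Write $g_e=g_e(y^t)$. Lemma 4.3 gives $G(y^t)\le\delta\Phi$, and so $\sum_ex_eg_e\le3\delta\Phi$. Since $(g_e+1)(2\alpha-g_e)\ge0$,

$$\sum_ex_eg_e^2\le(2\alpha-1)\sum_ex_eg_e+2\alpha\Phi\le3\alpha\Phi.$$

We have $|\eta g_e|\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. The new value of $\Phi$ is therefore at most $(1+3\eta\delta+3\alpha\eta^2)\Phi=(1+4\eta\delta)\Phi$. ∎

**Theorem 4.5** Let the costs be symmetric and obey the triangle inequality, and let $0<\epsilon\le1$. Given a minimum 1-tree, a randomized algorithm finds prices with $w(p)\ge(1-\epsilon)HK$ with high probability, using $O(\epsilon^{-8}\log^{15}N)$ calls to NEAREST and polynomial additional time. The calls are made in $O(\epsilon^{-2}\log^2N)$ adaptive rounds.

*Proof:* Construct the layers and run PACK-CUTS. There are $2T\lambda=N^{O(1)}$ applications of Lemma 4.1, each with fresh samples. With high probability they all succeed, and so does Lemma 3.1. If a failure makes some step impossible, we stop and return $p=0$.

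By Lemma 4.4, each final weight is at most $me^{4\eta\delta T}$. Taking logarithms, the average excess of each link over the $T$ iterations is at most $4\delta+\ln m/(\eta T)\le5\delta$. Thus $\bar y\in P$ satisfies the hypothesis of Lemma 3.2. Also $2|\bar y|\ge HK-2\delta\Delta$. Lemma 2.1, with $\mu=36\delta$ and $\beta=9\delta\Delta/N$, gives prices with

$$w(p)\ge\frac{HK-11\delta\Delta}{1+36\delta}\ge(1-47\delta)HK\ge(1-\epsilon)HK.$$

To count the calls, note that

$$T=O(\epsilon^{-2}\log^2N),\qquad k=O(\epsilon^{-3}\log^5N),\qquad K=O(\epsilon^{-5}\log^7N),\qquad \log2\Gamma=O(\epsilon^{-1}\log^2N).$$

One application of Lemma 4.1 therefore makes $O(\epsilon^{-6}\log^{10}N)$ calls, and there are $O(\epsilon^{-2}\log^5N)$ applications. The layers take one round, and each iteration takes two. ∎

**Theorem 4.6** Let the costs be symmetric and obey the triangle inequality, and let $0<\epsilon\le1$. A randomized algorithm that sees the costs only through $O(\epsilon^{-8}\log^{15}N)$ calls to 1-TREE, and uses polynomial additional time, outputs prices $p$ and the value $w(p)$. With high probability, $w(p)\ge(1-\epsilon)HK$.

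*Proof:* Apply Theorem 4.5, with error $\epsilon/2$, to the costs $c'$ of Lemma 2.2. Their Held-Karp bound is at least $HK$. Hence $w(p)\ge(1-\epsilon/2)HK-\epsilon\Delta/2\ge(1-\epsilon)HK$. One more call evaluates $w(p)$. ∎

The output is a valid lower bound on the tour length even when the sampling fails.

## 5 Lower Bounds

Fix $0<\theta<1$. The constants in this section may depend on $\theta$. All instances have costs 1 and 2, and so they obey the triangle inequality. For a set $R\ni1$, let $c^R$ give cost 1 to each pair that meets $R$, and cost 2 to every other pair. With price 1 on $R$ and price 0 elsewhere, every edge has reduced cost at least 2. Hence

$$HK(c^R)\ge2N-2|R|.\tag{5}$$

**Deterministic Algorithms.**

**Theorem 5.1** A deterministic algorithm that always outputs a number $z$ with $HK/(2-\theta)\le z\le HK$ must make at least $\theta N/2-1$ calls to 1-TREE on some instance.

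*Proof:* Run the algorithm with all costs equal to 1, so that $HK=N$. Answer each call with the star on $V\setminus\{1\}$ centered at a node of least price, together with the two cheapest edges at node 1. This is a minimum 1-tree.

Suppose that there are $J$ calls, and let $R$ consist of node 1 and the centers. Passing to $c^R$ raises only the costs of edges that were never returned, so all answers remain valid. By (5), $2(N-J-1)\le(2-\theta)z\le(2-\theta)N$. ∎

The same bound, less one, holds for finding prices, since one more call evaluates them.

**Subgradient Information.** The degrees and the total cost of a minimum 1-tree give $w(p)$ and a subgradient. They are all that the iterations of [14], [17] and [21] use.

**Theorem 5.2** Suppose that 1-TREE returns only the degrees and the total cost of its 1-tree. A randomized algorithm that finds prices with $w(p)\ge HK/(2-\theta)$, with probability at least $1/2$ on every instance, needs $\Omega(N/\log N)$ calls.

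*Proof:* Use $c^R$, where $R$ is a uniformly random set of $\lfloor\theta N/4\rfloor$ nodes that contains node 1. It suffices to consider deterministic algorithms. Given $p$, let $z$ be the node of least price in $V\setminus\{1\}$, and let $b$ be the node of least price in $R\setminus\{1\}$, with ties broken by index.

We first show that each call has few possible answers. Consider distinct $u,v\notin\{1,z,b\}$. If neither is in $R$, then no edge of the path $u,z,v$ has greater reduced cost than $uv$. If $u\in R$, the same holds for the path $u,z,b,v$, where $z$ and $b$ may coincide. Hence some minimum spanning tree on $V\setminus\{1\}$ uses only edges at $z$ or $b$. Its degrees are determined by $b$, the degree of $z$, and the node adjacent to both $z$ and $b$, if there is one. The two edges at node 1 can be chosen from $p$ alone. Including the total cost, there are at most $2N^4$ answers for a given $p$.

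Next we show that fixed prices are rarely good. If $z=b$, then the star at $z$ shows that $w(p)\le N$. Otherwise, let $I=V\setminus\{1,z,b\}$, let $a$ count the nodes of $I$ with price less than $p_b$, and put $t=p_b-p_z$. Consider the stars at $b$ and at $z$, each with the edges $1z$ and $1b$ added. They give

$$w(p)\le N+\sum_{v\in I}(p_b-p_v)\le N+at,$$

$$w(p)\le2N+\sum_{v\in I}(p_z-p_v)\le2N-(N-3-a)t.$$

Eliminating $t$, we get $w(p)\le N+aN/(N-3)$.

By (5), success requires $w(p)\ge(1+\theta/4)N$. The $\lceil\theta(N-3)/4\rceil$ nodes of least price in $V\setminus\{1\}$ must then all avoid $R$. For fixed $p$, this has probability $e^{-\Omega(N)}$. An algorithm with $J$ calls has at most $(2N^4)^J$ possible outputs, so it succeeds with probability at most $(2N^4)^Je^{-\Omega(N)}$. ∎

**Primal Solutions.** A *fractional tour* is a nonnegative vector on the pairs of nodes that has total 2 at each node. This includes every tour and every solution of the subtour elimination program.

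**Theorem 5.3** A randomized algorithm that outputs a fractional tour of cost at most $(2-\theta)HK$, with probability at least $1/2$ on every instance, needs $\Omega(N/\log N)$ calls to 1-TREE.

*Proof:* Give each pair cost 1 with probability $q=\theta/8$, and cost 2 otherwise, independently. With probability $1-o(1)$, the pairs of cost 1 contain a Hamiltonian cycle [18], and then $HK=N$. Again we may assume that the algorithm is deterministic.

To *reveal* a node is to disclose all costs at that node. Reveal node 1 at the start. At each call, reveal the $s=\lceil6q^{-2}\ln N\rceil$ unrevealed nodes of least price. Answer with a minimum 1-tree among those whose edges all meet revealed nodes. Suppose that there are $J\le(\theta N/4-1)/s$ calls.

Consider two nodes $u,v$ that are still unrevealed after a call. Except with probability $(1-q^2)^s\le N^{-6}$, some newly revealed node $z$ has $c_{zu}=c_{zv}=1$. Since $p_z\le\min(p_u,p_v)$, the edge $uv$ is then not needed in a minimum 1-tree. Thus all answers are valid with probability $1-o(1)$.

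The output depends only on the revealed costs, and it has total weight $N$. At most $\theta N/4$ nodes are revealed, so at most $\theta N/2$ of this weight lies on pairs that meet them. The remaining costs are independent of the output, so the expected weight on the remaining pairs of cost 1 is at most $qN$. By Markov's inequality, this weight is less than $4qN=\theta N/2$ with probability at least $3/4$. In that case the output costs more than $(2-\theta)N$. The algorithm therefore succeeds with probability at most $1/4+o(1)$. ∎

## 6 Applications

**Estimating the length of a tour.** The shortest tour has length between $HK$ and $\frac32HK$ [20, 22]. Theorem 4.6 therefore gives the following result.

**Theorem 6.1** For symmetric costs with the triangle inequality, and any fixed $\epsilon>0$, the length of a shortest tour can be estimated within a factor of $3/2+\epsilon$, with high probability, from $O(\log^{15}N)$ calls to 1-TREE.

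The proofs of Theorems 5.1 and 5.3 also apply with the shortest tour length in place of $HK$. With this many calls, no fixed factor below 2 can be achieved by a deterministic estimate, or by an algorithm that outputs the tour itself.

**Quantum queries.** Dürr, Heiligman, Høyer & Mhalla [10] find a minimum spanning tree, with bounded error, using $O(N^{3/2})$ quantum queries to the cost matrix. Running their algorithm $O(\log N)$ times on the reduced costs, and reading the costs at node 1, implements 1-TREE with high probability.

**Theorem 6.2** For symmetric costs with the triangle inequality, and $0<\epsilon\le1$, prices with $w(p)\ge(1-\epsilon)HK$ can be found with high probability using $O(\epsilon^{-8}N^{3/2}\log^{16}N)$ quantum queries to the cost matrix.
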